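\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\IW}{\mathbb W}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\vecn}{\mathfrak n}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\begin{document}

\title[Representations of shallow ReLU networks of arbitrary width]{On representations of shallow ReLU networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shallow networks, ReLU activation, overparameterization, mode connectivity, reconfiguration}

\begin{abstract}
Let $f:\R^{d_0}\to\R^{d_2}$ be the response of a shallow ReLU network and let $n$ be its number of breaklines. For every width $d_1$ we determine the connected components and the dimension of the set of all networks with response $f$. The components are read off from a sublevel set of an explicit function on $\{-1,0,1\}^n$. We decide which of them are smooth and find the diffeomorphism type of the smooth ones. For non-affine $f$ the set is connected as soon as $d_1\ge n+d_0+\min(d_0,d_2)$, and this bound is optimal in all dimensions. Below the bound, connectivity is not monotone in the width: for a generic network with $n>d_0>d_2$, it fails exactly at the widths $n$, $n+2d_2$ and $n+d_0$. Finally, it is PSPACE-complete to decide whether two shallow ReLU networks can be joined by a path with constant response.
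\end{abstract}

\maketitle

\section{Introduction}

Suppose that a neural network is fitted to a function $f$ that it can represent exactly, and that the input distribution has full support. Then the global minima of the mean squared error are the networks with response $f$. Local convergence results for stochastic gradient descent, such as \cite{FGJ20}, assume that the minima form a manifold, and the study of mode connectivity asks whether they form a connected set. For shallow ReLU networks with scalar output and the least possible width, both questions were answered by Dereich and Kassing \cite{DK22}. They proved that a function with $n$ breaklines needs $n$, $n+1$ or $n+2$ neurons, listed its minimal representations, and deduced the dimension and the number of components of the manifold that these form.

Networks are usually trained with more neurons than necessary, and then new effects occur. Take $f(x)=(x_1)_++(x_2)_+$ on $\R^2$. Its representations of width two form two components, one for each order of the neurons. A third neuron allows us to exchange the first two, and the set of representations becomes connected. With four neurons, however, we also have
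$$
f(x)=(-x_1)_++(-x_2)_++(x_1+x_2)_+-(-x_1-x_2)_+ ,
$$
and it turns out that this network cannot be deformed into the original one without changing the response. There are $25$ components at width four, and there is one at every larger width.

In this article we extend the classification of \cite{DK22} to all widths and all output dimensions, without any genericity assumption. A representation of $f$ has a \emph{type} $\tau\in\{-1,0,1\}^n$, which records the orientations of the neurons on each breakline, and a type has a \emph{cost} $c(\tau)$, which is computed from the rank of a matrix. Theorem~\ref{thm:main} shows that the representations of width $n+s$ are governed by the subgraph $\{c\le s\}$ of the grid $\{-1,0,1\}^n$. Each local minimum of cost exactly $s$ contributes an explicit number of smooth components, all of the form $\GL_\rho^+\times\R^N$. Each other component of the subgraph contributes exactly one component, and this one is singular. The theorem also gives the dimension at every width.

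The closest result after \cite{DK22} is due to Lindsey \cite[Theorem~B]{Lin26}, who proved that the minimal width is $n+\min c$ for vector-valued outputs. The cost $c$ and the underlying grouping of neurons are taken from her work, which concerns the image of the realization map. What we add is that $c$, viewed as a function on a graph, controls the fibres of this map. Descriptions of when two shallow ReLU networks have the same response are given in \cite{PTS20}, \cite{MSGB24} and \cite{Ram26}. For inputs in an orthant, \cite{GGM26} describes the fibres by orientations and matrix factorizations and computes dimensions for generic minimal parameters. To our knowledge, the components of the fibres had been determined for arbitrary $f$ only in the setting of \cite{DK22}.

Our second group of results concerns connectivity. For a class of smooth activations, \cite{Sim21} showed that a single extra neuron connects the global minima, and \cite{Far23} proved that the functional equivalence class of every reducible $\tanh$ network is connected. From these papers we borrow the use of an idle neuron to permute the others. For ReLU networks, \cite{LLW24} studies a special teacher with fixed output weights, and \cite{Kud19} constructs, for any given width, a data set with disconnected minima. We prove that $d_0+\min(d_0,d_2)$ neurons beyond the number of breaklines always give connectivity and that this number cannot be lowered (Theorem~\ref{thm:threshold}). We count the components explicitly for generic targets (Theorem~\ref{thm:generic}) and for all scalar targets (Theorem~\ref{thm:scalar}). In general no efficient criterion is to be expected, since it is PSPACE-complete to decide whether two networks lie in the same component (Theorem~\ref{thm:pspace}).

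\section{Shallow ReLU networks}

This section fixes the notation, which largely follows \cite{DK22}, and collects some elementary deformations. A \emph{network} with input dimension $d_0\in\N$, width $d_1\in\N_0$ and output dimension $d_2\in\N$ is a tuple
$$
\IW=(W^1,b^1,W^2,b^2)\in\R^{d_1\times d_0}\times\R^{d_1}\times\R^{d_2\times d_1}\times\R^{d_2}=:\cW^{d_0,d_1,d_2}.
$$
Let $a_i$ be the $i$th column of $W^2$, let $w_i^\dagger$ be the $i$th row of $W^1$, where $^\dagger$ denotes transposition, and put $g_i(x)=w_i\cdot x+b_i^1$. We call $(a_i,g_i)$ the $i$th \emph{neuron}. With $(y)_+=\max(y,0)$, the \emph{response} of $\IW$ is
$$
\mathfrak N^\IW(x)=b^2+\sum_{i=1}^{d_1}a_i\,(g_i(x))_+,\qquad x\in\R^{d_0}.
$$
A function $f$ is \emph{representable} if it is the response of some network, and we study the sets
$$
\cM_{d_1}=\cM_{d_1}(f)=\{\IW\in\cW^{d_0,d_1,d_2}:\mathfrak N^\IW=f\}.
$$
On $\cM_{d_1}$ the bias $b^2=f(0)-\sum_i a_i(b_i^1)_+$ is a continuous function of the neurons. We therefore specify points and paths in $\cM_{d_1}$ by lists of neurons that add up to $f$ modulo constants.

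The set $\cM_{d_1}$ is semialgebraic by the Tarski--Seidenberg theorem, and $\dim$ denotes the semialgebraic dimension, with $\dim\emptyset=\max\emptyset=-\infty$. We use its standard properties \cite{BCR98}. It is additive on products, and the dimension of a finite union is the largest dimension of a member. A semialgebraic map does not raise the dimension, and lowers it by at most the largest dimension of a fibre.

A neuron is \emph{degenerate} if $a_i=0$ or $w_i=0$, in which case it contributes a constant. An example is the \emph{zero neuron} $(0,0)$. A non-degenerate neuron has the \emph{breakline} $\{g_i=0\}$ and the \emph{domain of activity} $\{g_i>0\}$. A network is \emph{reduced} if its neurons are non-degenerate and have pairwise different domains of activity.

For every hyperplane $S$ fix an affine function $\ell_S$ with zero set $S$; any choice will do. The non-degenerate neurons with breakline $S$ add up to
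\begin{equation}\label{eq:block}
\alpha^+_S(\ell_S)_++\alpha^-_S(-\ell_S)_+=\tfrac12(\alpha_S^++\alpha_S^-)|\ell_S|+\tfrac12(\alpha_S^+-\alpha_S^-)\ell_S
\end{equation}
with $\alpha_S^\pm\in\R^{d_2}$. The functions $|\ell_S|$ are linearly independent modulo affine functions, because each of finitely many distinct hyperplanes contains a point that lies on none of the others. Hence a representable function has a unique expression
\begin{equation}\label{eq:normal}
f(x)=\frac12\sum_{j=1}^n\Delta_j|\ell_j(x)|+Ax+b,\qquad \ell_j(x)=\ell_{S_j}(x)=\vecn_j\cdot x-o_j,
\end{equation}
up to the order of the terms, with distinct \emph{breaklines} $S_1,\dots,S_n$ and \emph{kinks} $\Delta_j\in\R^{d_2}\setminus\{0\}$. Moreover, every representation of $f$ satisfies
\begin{equation}\label{eq:kinks}
\alpha^+_{S_j}+\alpha^-_{S_j}=\Delta_j\quad(1\le j\le n),\qquad \alpha_S^++\alpha_S^-=0\quad\text{for all other }S.
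\end{equation}
In particular, each $S_j$ carries at least one non-degenerate neuron, and no other hyperplane carries exactly one. This is the vector-valued form of \cite[Lemma~3.1]{DK22}; see also \cite{Lin26}.

To \emph{rescale} a neuron is to replace $(a,g)$ by $(a/\lambda,\lambda g)$ with $\lambda>0$, which can be done along a path in $\cM_{d_1}$. The next lemma is the ReLU version of arguments in \cite{Sim21} and \cite{Far23}.

\begin{lemma}\label{le:moves}
Let $\IW\in\cM_{d_1}$ be a network that is not reduced.
\begin{enumerate}
\item[(i)] There is a path in $\cM_{d_1}$ from $\IW$ to a network that consists of a reduced network and at least one zero neuron.
\item[(ii)] There is a path in $\cM_{d_1}$ from $\IW$ to every network obtained by permuting its neurons.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): A degenerate neuron $(a,g)$ is contracted to zero along $(ta,tg)$. Two neurons with the same domain of activity are rescaled to $(a,g)$, $(a',g)$ and then \emph{merged} along $(a+ta',g)$, $((1-t)a',g)$, after which the second one is contracted to zero. Finitely many such steps give the claim.

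(ii): Permutations map paths to paths, so by (i) we may assume that $\IW$ has a zero neuron. Given another neuron $(a,g)$, we deform the zero neuron into $(0,g)$, transfer the output weight $a$ to it, and contract the other neuron to zero. Thus the zero neuron can change places with any neuron. Three such exchanges transpose two other neurons, and so every permutation is reached.
\end{proof}

\section{Representations of arbitrary width}

Throughout this section $f$ is a non-constant representable function, written as in \eqref{eq:normal}, and $d_1=n+s$. We introduce a graph associated with $f$, prove three auxiliary results, and then classify the components of $\cM_{d_1}$.

\begin{defi}
A \emph{type} is an element $\tau\in\{-1,0,1\}^n$. We put
$$
I(\tau)=\{j:\tau_j=0\},\qquad K_\tau=\bigcap_{j\in I(\tau)}\vecn_j^\perp\subset\R^{d_0},\qquad A_\tau=A-\frac12\sum_{j=1}^n\tau_j\Delta_j\vecn_j^\dagger,
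$$
and define the \emph{rank} and the \emph{cost} of $\tau$ by
$$
\rho(\tau)=\rank(A_\tau|_{K_\tau}),\qquad c(\tau)=|I(\tau)|+2\rho(\tau).
$$
Replacing an entry $\tau_j=\pm1$ by $0$ is called \emph{doubling} $j$, and replacing $0$ by $\pm1$ is called \emph{undoubling}. Two types are \emph{adjacent} if they differ by one such step. A type is a \emph{local minimum} if all adjacent types have larger cost. We denote by $\Gamma_s$ the graph induced on $\{\tau:c(\tau)\le s\}$.
\end{defi}

The \emph{type $\tau(\IW)$ of a representation} $\IW$ of $f$ has $j$th entry $1$ if all non-degenerate neurons with breakline $S_j$ are active on $\{\ell_j>0\}$, entry $-1$ if all of them are active on $\{\ell_j<0\}$, and entry $0$ otherwise. If $n=0$, there is one type, the empty tuple, and it is a local minimum.

\begin{lemma}\label{le:cost}
\begin{enumerate}
\item[(i)] If $\tau'$ arises from $\tau$ by doubling $j$, then $\rho(\tau')\in\{\rho(\tau),\rho(\tau)-1\}$ and hence $c(\tau')=c(\tau)\pm1$. The ranks are equal if $\vecn_j$ lies in the span of $(\vecn_k)_{k\in I(\tau)}$.
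\item[(ii)] Every type is joined to a local minimum by a path along which the cost decreases. If $\tau$ is a local minimum, then $(\vecn_j)_{j\in I(\tau)}$ is linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have $K_{\tau'}=K_\tau\cap\vecn_j^\perp$, and $A_{\tau'}$ agrees with $A_\tau$ on this space.

(ii): By (i), a type that is not a local minimum has a neighbour of smaller cost. If one of the normals lies in the span of the others, then undoubling its index preserves the rank and lowers the cost.
\end{proof}

We call $(\tau,r)$ \emph{admissible} if $r\ge\rho(\tau)$ and $|I(\tau)|+2r\le s$. In that case let $X(\tau,r)$ be the set of all
$$
\xi=\bigl((u_j)_{j\in I(\tau)},V,L,\gamma\bigr)\in(\R^{d_2})^{I(\tau)}\times\R^{d_2\times r}\times\R^{r\times d_0}\times\R^r
$$
such that
\begin{equation}\label{eq:X}
A_\tau=\sum_{j\in I(\tau)}u_j\vecn_j^\dagger+VL .
\end{equation}
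Write $v_k$ for the $k$th column of $V$ and put $h_k(x)=(Lx+\gamma)_k$. The \emph{standard network} $\IW(\xi)$ consists of the neurons
\begin{equation}\label{eq:standard}
\begin{aligned}
&(\Delta_j,\tau_j\ell_j)&&\text{for }j\notin I(\tau),\\
&(\tfrac12\Delta_j+u_j,\ell_j),\ (\tfrac12\Delta_j-u_j,-\ell_j)&&\text{for }j\in I(\tau),\\
&(v_k,h_k),\ (-v_k,-h_k)&&\text{for }1\le k\le r,
\end{aligned}
\end{equation}
in this order, followed by $s-|I(\tau)|-2r$ zero neurons. By \eqref{eq:block}, equation \eqref{eq:X} says precisely that these neurons add up to $f$ modulo constants. So $\IW(\xi)\in\cM_{d_1}$, and its output bias is a polynomial in $\xi$. We regard $\GL_0=\GL_0^+$ as a point.

\begin{lemma}\label{le:standard}
\begin{enumerate}
\item[(i)] If $\IW\in\cM_{d_1}$ consists of a reduced network and possibly zero neurons, then up to rescaling and permutation it equals $\IW(\xi)$ for some admissible $(\tau(\IW),r)$ and some $\xi\in X(\tau(\IW),r)$.
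\end{enumerate}
Now let $(\tau,r)$ be admissible, write $I=I(\tau)$ and $\rho=\rho(\tau)$, and let $q$ be the dimension of the span of $(\vecn_j)_{j\in I}$.
\begin{enumerate}
\item[(ii)] $X(\tau,\rho)$ is a submanifold diffeomorphic to $\GL_\rho\times\R^{\rho(q+1)+d_2(|I|-q)}$. If $\rho\ge1$, its two components are exchanged by $(v_1,h_1)\mapsto(-v_1,-h_1)$.
\item[(iii)] $\dim X(\tau,r)\le r+\rho(\rho+q)+(r-\rho)(d_0+d_2)+d_2(|I|-q)$.
\item[(iv)] Every point of $X(\tau,r)$ is joined within $X(\tau,r)$ to a point with $v_k=0$ and $h_k=0$ for all $k>\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): In a reduced network a hyperplane carries at most one neuron of each orientation. After rescaling, \eqref{eq:kinks} shows that the neurons on $S_1,\dots,S_n$ are as in the first two lines of \eqref{eq:standard} and that the others form pairs as in the third line. Comparing linear parts gives \eqref{eq:X}, and restricting \eqref{eq:X} to $K_\tau$ gives $r\ge\rho(\tau)$.

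(ii) and (iii): Put $K=K_\tau$ and $\bar A=A_\tau|_K$, and let
$$
Y_r=\{(V,N):V\in\R^{d_2\times r},\ N:K\to\R^r\text{ linear},\ VN=\bar A\}.
$$
On $K$, equation \eqref{eq:X} says that $(V,L|_K)\in Y_r$. On $K^\perp$, it prescribes the value of the linear map $(u_j)\mapsto\sum_ju_j\vecn_j^\dagger|_{K^\perp}$. This map is onto the space of linear maps $K^\perp\to\R^{d_2}$ and has a kernel of dimension $d_2(|I|-q)$. Thus $L|_{K^\perp}$ and $\gamma$ are free, and the choice of a linear right inverse gives a polynomial bijection with polynomial inverse
\begin{equation}\label{eq:product}
X(\tau,r)\cong Y_r\times\R^{r(q+1)+d_2(|I|-q)}.
\end{equation}
Choose bases of $K$ and $\R^{d_2}$ in which $\bar A$ has the identity of size $\rho$ as its upper left block and vanishes elsewhere. Split $V$ into row blocks $V_1,V_2$ and $N$ into column blocks $N_1,N_2$ accordingly. Then $Y_r$ is given by
$$
V_1N_1=\mathrm{Id}_\rho,\qquad V_2N_1=0,\qquad V_1N_2=0,\qquad V_2N_2=0 .
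$$
For $r=\rho$ this means $V_1\in\GL_\rho$, $N_1=V_1^{-1}$, $V_2=0$ and $N_2=0$, which proves (ii). In general $N_1$ is injective and has $\rho r$ entries. Given $N_1$, the blocks $V_1$ and $V_2$ range over affine spaces of dimensions $\rho(r-\rho)$ and $(d_2-\rho)(r-\rho)$. Given the surjection $V_1$, the block $N_2$ lies in a space of dimension $(d_0-q-\rho)(r-\rho)$. Hence
$$
\dim Y_r\le\rho^2+(r-\rho)(d_0+d_2-q),
$$
and (iii) follows from \eqref{eq:product}.

(iv): Let $(V,N)\in Y_r$ and let $\Pi$ be a projection of $K$ with kernel $\ker\bar A$. Since $\bar A\Pi=\bar A$, the segment from $(V,N)$ to $(V,N\Pi)$ lies in $Y_r$, and $N\Pi$ has rank $\rho$. The connected group $\GL_r^+$ acts on $Y_r$ by $(V,N)\mapsto(VG^{-1},GN)$, so we can continue the path to a point at which $N$ has image $\R^\rho\times\{0\}$. There the last $r-\rho$ columns of $V$ do not affect $VN$, and we contract them to zero. By \eqref{eq:product} this path lifts to $X(\tau,r)$. The fibre over its endpoint is connected, and by \eqref{eq:product} for $X(\tau,\rho)$ it contains a point of the required form.
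\end{proof}

The type is not locally constant on $\cM_{d_1}$: a neuron may degenerate, and a group of neurons with cancelling kinks may move onto a breakline of $f$. The following closed condition controls both effects. We say that $\IW\in\cM_{d_1}$ \emph{fits} $(\tau,r)$ if $\{1,\dots,d_1\}$ can be partitioned into possibly empty sets $G_0,G_1,\dots,G_n,B_1,\dots,B_r$ such that
\begin{enumerate}
\item[(a)] the neurons in $G_0$ are degenerate;
\item[(b)] for $j\ge1$ and $i\in G_j$ we have $g_i=\lambda_i\ell_j$ with $\lambda_i\in\R$ and $\tau_j\lambda_i\ge0$;
\item[(c)] for each $k$, the functions $(g_i)_{i\in B_k}$ span a space of dimension at most one, and $\sum_{i\in B_k}a_i(g_i)_+$ is affine.
\end{enumerate}
For instance, $\IW(\xi)$ fits $(\tau,r)$ for every $\xi\in X(\tau,r)$.

\begin{lemma}\label{le:fit}
\begin{enumerate}
\item[(i)] The networks that fit $(\tau,r)$ form a closed subset of $\cM_{d_1}$. If it is not empty, then $\rho(\tau)\le r$.
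\item[(ii)] Every $\IW\in\cM_{d_1}$ fits an admissible pair $(\tau(\IW),r)$. In particular, $\tau(\IW)\in\Gamma_s$.
\item[(iii)] If $\IW$ fits an admissible pair $(\tau,r)$, then $\tau$ and $\tau(\IW)$ lie in the same component of $\Gamma_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): There are finitely many partitions, and for each of them (a), (b) and (c) are closed conditions. Suppose that they hold. The neurons outside $G_1,\dots,G_n$ add up to an affine function. By \eqref{eq:block} and the uniqueness of \eqref{eq:normal}, the neurons in $G_j$ therefore add up to $\frac12\Delta_j|\ell_j|+u_j\ell_j$ for some $u_j\in\R^{d_2}$, and (b) forces $u_j=\frac12\tau_j\Delta_j$ if $\tau_j\ne0$. The sum over $B_k$ is affine and depends on $x$ through a single linear functional, so its linear part has rank at most one. Comparing linear parts, we see that $A_\tau|_{K_\tau}$ is a sum of $r$ maps of rank at most one.

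(ii): Let $G_0$ consist of the degenerate neurons and group the others by their breaklines. Let $G_j$ be the group on $S_j$ and let $B_1,\dots,B_r$ be the remaining groups. Then (a) and (b) hold for $\tau=\tau(\IW)$, and (c) follows from \eqref{eq:kinks}. Each $G_j$ with $j\ge1$ is non-empty, and the sets $B_k$ and the sets $G_j$ with $j\in I(\tau)$ have at least two elements. Hence $n+|I(\tau)|+2r\le d_1$, and the pair is admissible by (i).

(iii): We change the partition and the pair step by step, in such a way that $\IW$ always fits the current pair and $|I(\tau)|+2r$ never increases. By (i), all types that occur then belong to $\Gamma_s$.

First we move every degenerate neuron to $G_0$. This preserves (c), as such a neuron contributes a constant. Now the neurons in a non-empty $B_k$ have a common breakline. If this is some $S_j$, we add $B_k$ to $G_j$, set $\tau_j=0$ and lower $r$ by one. The new type is equal or adjacent to the old one, and $|I(\tau)|+2r$ decreases. We repeat this as long as possible.

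At the end, each $G_j$ is the set of all non-degenerate neurons with breakline $S_j$. By (b), the current type agrees with $\tau(\IW)$ wherever it is non-zero. Replacing its zeros one at a time by the entries of $\tau(\IW)$ preserves (b) and does not increase $|I(\tau)|$. This completes a path to $\tau(\IW)$ in $\Gamma_s$.
\end{proof}

For a component $C$ of $\Gamma_s$ we put
$$
\cM^C=\{\IW\in\cM_{d_1}:\tau(\IW)\in C\}.
$$
We call $C$ \emph{rigid} if all its vertices have cost $s$, and \emph{flexible} otherwise. By Lemma~\ref{le:cost}(i), the rigid components are exactly the sets $\{\tau\}$ where $\tau$ is a local minimum of cost $s$. Finally, let
$$
\kappa(d_1,0)=d_1!\qquad\text{and}\qquad\kappa(d_1,\rho)=\frac{d_1!}{2^{\rho-1}\rho!}\quad\text{for }\rho\ge1 .
$$

\begin{theorem}\label{thm:main}
Let $f:\R^{d_0}\to\R^{d_2}$ be a non-constant representable function with $n$ breaklines, and let $d_1=n+s$. Then the sets $\cM^C$, where $C$ runs through the components of $\Gamma_s$, partition $\cM_{d_1}$ into non-empty open and closed subsets.
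\begin{enumerate}
\item[(i)] If $C=\{\tau\}$ is rigid and $\rho=\rho(\tau)$, then $\cM^C$ is a $C^\infty$-submanifold of $\cW^{d_0,d_1,d_2}$ consisting of reduced networks. It has $\kappa(d_1,\rho)$ components, and each of them is diffeomorphic to
$$
\GL_\rho^+\times\R^{d_1+\rho|I(\tau)|}.
$$
\item[(ii)] If $C$ is flexible, then $\cM^C$ is path connected and is not a $C^1$-submanifold.
\item[(iii)] Put $D=\max(d_0,d_2)$ and $\delta_s(\tau)=\rho(\tau)\bigl(\rho(\tau)+|I(\tau)|\bigr)+D\,(s-c(\tau))$. Then
$$
\dim\cM_{d_1}=d_1+\max\{\delta_s(\tau):\tau\text{ is a local minimum with }c(\tau)\le s\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:fit}(ii) the sets $\cM^C$ partition $\cM_{d_1}$. By parts (ii) and (iii) of that lemma, $\cM^C$ is the set of networks that fit some admissible $(\tau,r)$ with $\tau\in C$. So it is closed, and since there are finitely many components $C$, it is also open. It contains $\IW(\xi)$ for all $\xi\in X(\tau,r)$ with $\tau\in C$, and is therefore not empty by Lemma~\ref{le:standard}(ii).

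Call two networks \emph{equivalent} if a path in $\cM_{d_1}$ joins the first to a permutation of the second. This is an equivalence relation. We first show that all networks in $\cM^C$ are equivalent.

Fix $\tau\in C$. By Lemma~\ref{le:standard}(iv), each $\IW(\xi)$ with $\xi\in X(\tau,r)$ is joined to a standard network coming from $X(\tau,\rho(\tau))$. The latter are all equivalent by Lemma~\ref{le:standard}(ii), because $(v_1,h_1)\mapsto(-v_1,-h_1)$ only transposes two neurons. So $\tau$ determines one equivalence class. By Lemmas~\ref{le:moves}(i) and~\ref{le:standard}(i), every network in $\cM^C$ belongs to the class of some $\tau\in C$. It remains to compare $\tau,\tau'\in C$ where $\tau'$ arises by doubling $j$, so that
$$
A_{\tau'}=A_\tau+\tfrac12\tau_j\Delta_j\vecn_j^\dagger .
$$
Write $\rho=\rho(\tau)$. There are two cases.

If $\rho(\tau')=\rho$, take $\xi\in X(\tau,\rho)$. Since $c(\tau)=c(\tau')-1<s$, the network $\IW(\xi)$ has a zero neuron, which we deform into $(0,-\tau_j\ell_j)$. The result is a permutation of $\IW(\xi')$, where $\xi'\in X(\tau',\rho)$ extends $\xi$ by $u_j=\frac12\tau_j\Delta_j$.

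If $\rho(\tau')=\rho-1$, take $\xi'\in X(\tau',\rho-1)$. Omitting $u_j$ and adding $v_\rho=u_j-\frac12\tau_j\Delta_j$ and $h_\rho=\ell_j$ gives a point $\xi\in X(\tau,\rho)$. The network $\IW(\xi)$ contains the neurons
$$
(\Delta_j,\tau_j\ell_j),\qquad(v_\rho,\ell_j),\qquad(-v_\rho,-\ell_j).
$$
Merging the two with affine function $\tau_j\ell_j$ turns them into $(\frac12\Delta_j+u_j,\ell_j)$, $(\frac12\Delta_j-u_j,-\ell_j)$ and a zero neuron. This yields a permutation of $\IW(\xi')$. In both cases the classes of $\tau$ and $\tau'$ agree, as required.

(i): Suppose that some network in $\cM^C$ is not reduced. By Lemma~\ref{le:moves}(i), $\cM^C$ then contains a network with a zero neuron. Deleting this neuron preserves the type $\tau$, so $c(\tau)\le s-1$ by Lemma~\ref{le:fit}(ii), a contradiction. Hence every network in $\cM^C$ is reduced. It has exactly $n+|I(\tau)|$ neurons on $S_1,\dots,S_n$, and the other $2\rho$ neurons form pairs on $\rho$ further hyperplanes.

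Let $P\subset\cM^C$ be the set of networks whose first $n+|I(\tau)|$ neurons have the domains of activity prescribed in \eqref{eq:standard} and whose remaining neurons form consecutive pairs with a common breakline. This set is closed in $\cM^C$. Consider the map
$$
X(\tau,\rho)\times(0,\infty)^{d_1-\rho}\to P
$$
that rescales all neurons of $\IW(\xi)$, except $(v_1,h_1),\dots,(v_\rho,h_\rho)$, by the given factors. It is smooth, and it is onto by the proof of Lemma~\ref{le:standard}(i). Each factor is recovered by dividing $|w_i|$ by $|\vecn_j|$ or by the norm of the weight vector of the partner neuron, and then $\xi$ is read off from \eqref{eq:standard}. This gives a smooth left inverse on the open set where all $w_i\ne0$, so the map is an embedding. We have $q=|I(\tau)|$ by Lemma~\ref{le:cost}(ii), and Lemma~\ref{le:standard}(ii) yields
$$
P\cong\GL_\rho\times\R^{d_1+\rho|I(\tau)|}.
$$
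The permuted copies of $P$ cover $\cM^C$. A network in $\cM^C$ determines the positions of the prescribed domains of activity and the pairing of the other positions. Hence two copies are equal or disjoint, and exactly $2^\rho\rho!$ permutations preserve $P$. So $\cM^C$ is a disjoint union of $d_1!/(2^\rho\rho!)$ closed copies of $P$, which proves (i).

(ii): Take $\tau\in C$ with $c(\tau)<s$ and $\xi\in X(\tau,\rho(\tau))$. Then $\IW(\xi)$ has a zero neuron. Every network in $\cM^C$ is joined to a permutation of $\IW(\xi)$, and hence to $\IW(\xi)$ by Lemma~\ref{le:moves}(ii). So $\cM^C$ is path connected.

By Lemma~\ref{le:moves}(i), $\cM^C$ contains a reduced network together with at least one zero neuron. The reduced part is not empty, since $f$ is not constant. Splitting one of its neurons into equal parts, we reach a network $\IW\in\cM^C$ with one zero neuron and $d_1-1$ non-degenerate ones. Choose a non-degenerate neuron $(a,g)$ whose breakline does not occur in $\IW$. Replacing the zero neuron by $(ta,0)$ or by $(0,tg)$, $t\in\R$, gives two lines in $\cM^C$ through $\IW$.

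If $\cM^C$ were a $C^1$-submanifold, the sum of their directions would be a tangent vector. So $\cM^C$ would contain a curve through $\IW$ on which the zero neuron is replaced by $t(a,g)+o(t)$. For small $t>0$ this neuron is non-degenerate, and its breakline tends to $\{g=0\}$ as $t\downarrow0$. The breaklines of the other neurons tend to those of $\IW$, which include $S_1,\dots,S_n$. For small $t>0$, a hyperplane other than $S_1,\dots,S_n$ thus carries exactly one neuron. This contradicts \eqref{eq:kinks}.

(iii): We use induction on $d_1$. For $d_1=0$ both sides are $-\infty$. Let $d_1\ge1$, and consider first the networks that are not reduced. The degenerate neurons form a set of dimension $D+1$. So the networks with a degenerate neuron in a given position form a set of dimension $\dim\cM_{d_1-1}+D+1$. A network in which two neurons have the same domain of activity arises from an element of $\cM_{d_1-1}$ by replacing a neuron $(a,g)$ with $(a-\lambda a',g)$ and $(a',\lambda g)$, which involves only $d_2+1\le D+1$ parameters. Since $\delta_s=\delta_{s-1}+D$, the induction hypothesis shows that the non-reduced networks form a set of dimension
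$$
d_1+\max\{\delta_s(\tau):\tau\text{ is a local minimum with }c(\tau)\le s-1\}.
$$
By (i), a local minimum $\tau$ of cost $s$ contributes a set of dimension $d_1+\delta_s(\tau)$. This proves ``$\ge$'', and it remains to bound the dimension of the set of reduced networks.

By Lemma~\ref{le:standard}(i), this set is covered by finitely many semialgebraic images of sets $X(\tau,r)\times(0,\infty)^{d_1-r}$ with $|I(\tau)|+2r=s$. Here, as in (i), one scaling factor per pair is absorbed in $(v_k,h_k)$. With the notation of Lemma~\ref{le:standard}, undouble $|I|-q$ indices of $\tau$ so that the normals of the remaining $q$ indices are linearly independent. The resulting type $\tau'$ has rank $\rho$ by Lemma~\ref{le:cost}(i), and $s-c(\tau')=2(r-\rho)+|I|-q$. Lemma~\ref{le:standard}(iii) gives
$$
\dim X(\tau,r)+d_1-r\le d_1+\rho(\rho+q)+D\bigl(2(r-\rho)+|I|-q\bigr)=d_1+\delta_s(\tau').
$$
Now descend from $\tau'$ to a local minimum, and let $\rho$ and $I$ refer to the current type. Initially $\rho+|I|\le d_0$, because $\dim K_{\tau'}=d_0-q$. A step that lowers the cost either replaces $(\rho,|I|)$ by $(\rho,|I|-1)$ and adds $D-\rho$ to $\delta_s$, or replaces it by $(\rho-1,|I|+1)$ and adds $D-\rho-|I|$. Thus $\rho+|I|\le d_0\le D$ persists and $\delta_s$ never decreases. This proves ``$\le$''.
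\end{proof}

\begin{rem}[Minimal representations]
The set $\cM_{n+s}$ is non-empty if and only if $s\ge\min c$, which is the width formula of \cite{Lin26}. For $s=\min c$ all components of $\Gamma_s$ are rigid, whereas for $s>\min c$ at least one is flexible. So in every output dimension the representations of a non-constant function form a submanifold, with components of possibly different dimensions, \emph{exactly} at the minimal width. Its number of components is the sum of $\kappa(d_1,\rho(\tau))$ over the minimizers $\tau$ of $c$. These components are homotopy equivalent to $\mathrm{SO}(\rho(\tau))$, so they need not be contractible when $d_0,d_2\ge2$.
\end{rem}

\begin{rem}[One-dimensional output]\label{rem:scalar}
Let $d_2=1$ and $n\ge1$, and choose the $\ell_j$ so that parallel breaklines have equal normals. The sets used in \cite{DK22} are
$$
J=\{\sigma\in\{\pm1\}^n:A_\sigma=0\},\qquad J(\vecn_j)=\{\sigma\in\{\pm1\}^n:A_\sigma\in\R\vecn_j^\dagger\}.
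$$
The types of cost $0$ are the elements of $J$, and those of cost $1$ arise by doubling $j$ in an element of $J(\vecn_j)$. If there are no such types, then the minimizers of $c$ are all elements of $\{\pm1\}^n$ and all types of rank $0$ with two zeros. These are the three cases of \cite[Theorem~3.2]{DK22}. Theorem~\ref{thm:main}(i) assigns to these four families the dimensions $n$, $n+1$, $n+3$ and $n+2$ found there.
\end{rem}

\section{Connectivity of the set of representations}

In this section we apply Theorem~\ref{thm:main} to find the widths at which $\cM_{d_1}$ is connected. We begin with a bound that depends only on the dimensions.

\begin{theorem}\label{thm:threshold}
Let $d_0,d_2\in\N$ and $\mu=\min(d_0,d_2)$.
\begin{enumerate}
\item[(i)] If $f:\R^{d_0}\to\R^{d_2}$ is representable with $n\ge1$ breaklines, then $\cM_{d_1}$ is non-empty and path connected for all $d_1\ge n+d_0+\mu$.
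\item[(ii)] There is such a function for which $\cM_{n+d_0+\mu-1}$ is disconnected.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): If $(\vecn_j)_{j\in I(\tau)}$ is linearly independent, then $|I(\tau)|+\rho(\tau)\le d_0$ and $\rho(\tau)\le\mu$, so $c(\tau)\le d_0+\mu$. The set of these types is closed under undoubling and contains all types with at most one zero. It therefore spans a connected graph with more than one vertex. By Lemma~\ref{le:cost}(ii) it also contains all local minima. Hence, for $s\ge d_0+\mu$, the graph $\Gamma_s$ consists of one flexible component.

(ii): Let $n=d_0-\mu+1$ and, with $e_k$ denoting the standard unit vectors,
$$
f(x)=\sum_{j=1}^n|x_j|\,e_\mu+\sum_{k=1}^{\mu-1}x_{n+k}\,e_k .
$$
The type $(0,\dots,0)$ has rank $\mu-1$. Any undoubling adds $e_\mu$ to the image of $A_\tau|_{K_\tau}$ and so raises the rank. Hence this type is a local minimum of cost $d_0+\mu-1$. At width $n+d_0+\mu-1=2d_0$ it contributes $\kappa(2d_0,\mu-1)\ge2$ components.
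\end{proof}

Next we count the components when $f$ is the response of a generic network. We write $\mathbf 1_E$ for the indicator of a condition $E$.

\begin{theorem}\label{thm:generic}
Let $n\ge1$. For Lebesgue almost every network in $\cW^{d_0,n,d_2}$, the response $f$ has the following property. The set $\cM_n$ has $n!$ components, and for every $d_1>n$ the number of components of $\cM_{d_1}$ is
$$
1+\mathbf 1_{\{d_1=n+2d_2,\ d_2<d_0\}}\,\frac{d_1!}{2^{d_2-1}d_2!}\sum_{t>d_2}\binom nt
+\mathbf 1_{\{d_1=n+d_0,\ d_0<n\}}\,d_1!\binom n{d_0}\bigl(2^{n-d_0}-1\bigr).
$$
\end{theorem}

For example, let $d_0=10$, $d_2=1$ and $n=20$. Then the representations form a connected set at width $21$, at the widths $23,\dots,29$ and from width $31$ on. They form a disconnected set at the widths $20$, $22$ and $30$.

\begin{proof}
For almost every network, the neurons $(a_j,g_j)$ are non-degenerate with distinct breaklines, and any $d_0$ or fewer of the $w_j$ are linearly independent. We take $\ell_j=g_j$, so that $\Delta_j=a_j$ and $A_\tau=\frac12\sum_j(1-\tau_j)a_jw_j^\dagger$. For a type $\tau$ put $T=\{j:\tau_j=-1\}$, $t=|T|$ and $i=|I(\tau)|$. On $K_\tau$ we have $A_\tau=\sum_{j\in T}a_jw_j^\dagger$. We claim that, almost everywhere,
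\begin{equation}\label{eq:genericrank}
\rho(\tau)=\min\bigl(t,\,d_2,\,(d_0-i)_+\bigr).
\end{equation}
Denote the right-hand side by $k$. Clearly $\rho(\tau)\le k$, so we may assume $i<d_0$. Then $\rho(\tau)+i$ is the rank of the matrix obtained by appending the rows $w_j^\dagger$, $j\in I(\tau)$, to $\sum_{j\in T}a_jw_j^\dagger$. Pick $T'\subset T$ with $|T'|=k$. The matrix has rank $i+k$ if $(w_j)_{j\in I(\tau)\cup T'}$ and $(a_j)_{j\in T'}$ are families of distinct standard unit vectors and the other $a_j$ vanish. So one of its minors of size $i+k$ is a non-zero polynomial, and \eqref{eq:genericrank} follows.

A type is a local minimum if and only if every undoubling raises the rank and no doubling lowers it. We go through the possibilities using \eqref{eq:genericrank}.
\begin{enumerate}
\item[(1)] If $i=t=0$, then $\tau=(1,\dots,1)$. This is a local minimum of cost $0$.
\item[(2)] Let $i=0$ and $t\ge1$. Doubling an element of $T$ preserves the rank if and only if $d_2<\min(t,d_0)$, and then every doubling does. This gives local minima of rank $d_2$ and cost $2d_2$.
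\item[(3)] Let $i\ge1$. Replacing a zero by $1$ raises the rank only if $i\le d_0$ and $\min(t,d_2)>d_0-i$. In that case $t\ge1$ and $\rho(\tau)=d_0-i$, and doubling an element of $T$ lowers the rank unless $i=d_0$. Conversely, every type with $i=d_0$ and $t\ge1$ is a local minimum of rank $0$ and cost $d_0$.
\end{enumerate}
Each local minimum $\tau$ is joined to $(1,\dots,1)$ in $\Gamma_{c(\tau)+1}$. To see this, change its entries $-1$ one after another through $0$ to $1$. The cost stays at most $2d_2+1$ in case (2) and at most $d_0+1$ in case (3). In case (3) we then replace the zeros by ones, and the cost decreases since now $t=0$.

Thus $\Gamma_0$ is the single vertex $(1,\dots,1)$, and for $s\ge1$ the graph $\Gamma_s$ has exactly one flexible component. Counting the types in (2) and (3) and applying Theorem~\ref{thm:main} gives the formula.
\end{proof}

For scalar output the count can be made explicit for every target. In the setting of Remark~\ref{rem:scalar}, let $J_*=\bigcup_jJ(\vecn_j)$. Let $\approx$ be the equivalence relation on $J_*$ generated by changing the $j$th sign of an element of $J(\vecn_j)$, for $j=1,\dots,n$. Let $R_s$ be the number of types $\tau$ with $|I(\tau)|=s$ such that $(\vecn_j)_{j\in I(\tau)}$ is linearly independent and
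\begin{equation}\label{eq:R}
A_\tau=\sum_{j\in I(\tau)}u_j\vecn_j^\dagger\qquad\text{with }u_j\ne\pm\tfrac12\Delta_j\text{ for all }j\in I(\tau).
\end{equation}

\begin{theorem}\label{thm:scalar}
Let $f:\R^{d_0}\to\R$ be representable with $n\ge1$ breaklines. Then the number of components of $\cM_{n+s}$ is
$$
\begin{cases}
n!\,|J|,&\text{if }s=0,\\
(n+1)!\,R_1+|J|,&\text{if }s=1,\\
(n+2)!\,\bigl(R_2+2^n-|J_*|\bigr)+|J_*/{\approx}|,&\text{if }s=2,\\
(n+s)!\,R_s+1,&\text{if }s\ge3.
\end{cases}
$$
\end{theorem}

\begin{proof}
All ranks are $0$ or $1$, so each rigid component contributes $(n+s)!$ components. Suppose that $\tau$ has rank $0$ and that $(\vecn_j)_{j\in I(\tau)}$ is linearly independent, and write $A_\tau=\sum_{j\in I(\tau)}u_j\vecn_j^\dagger$. Replacing $\tau_j=0$ by $\varepsilon=\pm1$ preserves the rank if and only if $u_j=\frac12\varepsilon\Delta_j$. So $R_s$ counts the local minima of rank $0$ and cost $s$, and $R_0=|J|$. A local minimum of rank $1$ has no zeros, since its rank cannot be raised. Hence these local minima are the elements of $\{\pm1\}^n\setminus J_*$, and they have cost $2$. It remains to count the flexible components, of which there are none for $s=0$.

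$s=1$: A component is flexible if and only if it meets $J$. The neighbours in $\Gamma_1$ of a type of cost $1$ are among its two undoublings. At most one of these lies in $J$, since their matrices differ by $\Delta_j\vecn_j^\dagger\ne0$. So there are $|J|$ flexible components.

$s=2$: A component is flexible if and only if it contains a type of cost $1$. The two undoublings of such a type are $\approx$-equivalent elements of $J_*$, and every element of $J_*$ and every generating relation arises in this way. So the classes of $\approx$ map onto the flexible components.

Every edge of $\Gamma_2$ has exactly one endpoint of cost $1$. For injectivity it is therefore enough to show that distinct types $\tau,\tau'$ of cost $1$ with a common neighbour define the same class. If this neighbour has no zero, or if $\tau$ and $\tau'$ have their zeros in different positions, then they have a common undoubling. Otherwise both have their zero at $j$, and they differ in one sign, say the $k$th. Then $\Delta_k\vecn_k^\dagger=\pm(A_\tau-A_{\tau'})\in\R\vecn_j^\dagger$. Hence $\vecn_k=\vecn_j$, and the classes agree.

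$s\ge3$: The types with at most one zero have cost at most $3$ and lie in one component, which is flexible. Let $c(\tau)<s$. Every type obtained from $\tau$ by one or more undoublings has cost at most $|I(\tau)|+1\le s$. So $\tau$ lies in the same component.
\end{proof}

\begin{exa}[Prescribed widths of disconnection]
Let $\Lambda\subset\{3,4,\dots\}$ be finite and non-empty. We construct a scalar function such that, for $s\ge3$, the set $\cM_{n+s}$ is disconnected if and only if $s\in\Lambda$. Write $\R^{d_0}=\R e\oplus\bigoplus_{s\in\Lambda}U_s$ with $e\ne0$ and $\dim U_s=s-1$. For disjoint index sets $I_s$, choose bases $(\vecn_j)_{j\in I_s}$ of $\R e\oplus U_s$ with sum $e$, and put
$$
f(x)=\sum_j|\vecn_j\cdot x|+\tfrac12\,e\cdot x .
$$
Set $t_j=u_j$ for $j\in I(\tau)$ and $t_j=\tau_j$ otherwise. Then \eqref{eq:R} says that $\sum_jt_j\vecn_j=\frac12e$ and $I(\tau)=\{j:t_j\ne\pm1\}$. The equation holds if and only if $t$ is constant on each $I_s$ and these constants add up to $\frac12$. So $I(\tau)$ is a non-empty union of sets $I_s$, and linear independence forces it to be a single one. Each $I_s$ occurs, as we see by taking $t_j=\frac32-|\Lambda|$ on $I_s$ and $t_j=1$ elsewhere. Hence $R_s>0$ exactly for $s\in\Lambda$.
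\end{exa}

When the output dimension is allowed to grow, the flexible components can encode hard problems. We use the following result of Ito et al.\ \cite{Ito11}. Given a graph, an integer $k$ and two vertex covers of size at most $k$, it is PSPACE-complete to decide whether one can be transformed into the other by adding or removing one vertex at a time, so that all intermediate sets are vertex covers of size at most $k$.

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete: given $d_0,d_1,d_2$ and two networks $\IW,\IW'\in\cW^{d_0,d_1,d_2}$ with rational entries, decide whether they are joined by a path with constant response. It remains so for networks with equal responses, vanishing biases and weights in $\{-1,0,1\}$.
\end{theorem}

\begin{proof}
We first show that the problem lies in PSPACE. Choosing rational functions $\ell_S$, we compute \eqref{eq:normal} for both networks in polynomial time and reject if the responses differ. If the common response is constant we accept, since we can contract first all $a_i$ and then all $g_i$ to zero. Otherwise, note that the cost of a type is computable in polynomial time. By guessing a path one vertex at a time, we can test in nondeterministic polynomial space whether $\tau(\IW)$ and $\tau(\IW')$ lie in the same component of $\Gamma_s$. By Savitch's theorem \cite{Sav70} this test is in PSPACE.

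By Theorem~\ref{thm:main} the test decides the problem, unless both types equal the same local minimum of cost $s$. In that case we check whether both networks lie in the same permuted copy of the set $P$ from the proof of Theorem~\ref{thm:main}(i). If $\rho\ge1$, we also check whether their matrices $V$ and $V'$ satisfy $V'=VG$ with $\det G>0$. These checks take polynomial time.

For hardness, take a graph with vertices $1,\dots,d_2$ and at least one edge, an integer $k\le d_2$, and vertex covers $Z,Z'$ of size at most $k$. Replace each edge by $2k+2$ copies, and let $\{p_j,p_j'\}$, $j=1,\dots,n$, be the resulting list. Put $d_0=n$, $s=2k+1$, $\ell_j(x)=x_j$ and
$$
f(x)=\sum_{j=1}^n\bigl(e_{p_j'}(x_j)_+-e_{p_j}(-x_j)_+\bigr).
$$
Then $\Delta_j=e_{p_j'}-e_{p_j}$. The $j$th column of $A_\tau$ is $e_{p_j}$ if $\tau_j=1$ and $e_{p_j'}$ if $\tau_j=-1$. Therefore
$$
c(\tau)=|I(\tau)|+2|U(\tau)|,\qquad\text{where }U(\tau)=\{p_j:\tau_j=1\}\cup\{p_j':\tau_j=-1\}.
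$$
For a vertex cover $Y$ let $\Sigma_Y=\{\sigma\in\{\pm1\}^n:U(\sigma)\subset Y\}$. This is a non-empty product set. Choose $\sigma\in\Sigma_Z$ and $\sigma'\in\Sigma_{Z'}$. We claim that they are joined in $\Gamma_s$ if and only if $Z$ can be transformed into $Z'$.

A type $\tau\in\Gamma_s$ has at most $2k+1$ zeros, so it is non-zero on some copy of each edge. Hence $U(\tau)$ is a vertex cover, and it has size at most $k$. Along an edge of $\Gamma_s$ this cover changes by at most one vertex. A path from $\sigma$ to $\sigma'$ thus transforms $U(\sigma)$ into $U(\sigma')$. We pass from $Z$ to $U(\sigma)$ by removals and from $U(\sigma')$ to $Z'$ by additions.

Conversely, let $Y$ be a vertex cover with $|Y|\le k$. Any two elements of $\Sigma_Y$ are joined through types $\tau$ with at most one zero and $U(\tau)\subset Y$, and these lie in $\Gamma_s$. Since $Y\subset Y'$ implies $\Sigma_Y\subset\Sigma_{Y'}$, a transformation of $Z$ into $Z'$ gives a path from $\sigma$ to $\sigma'$. This proves the claim.

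Finally, let $\IW$ be the standard network for $(\sigma,|U(\sigma)|)$ in which $V$ has the columns $e_p$, $p\in U(\sigma)$, the matrix $L$ consists of the corresponding rows of $A_\sigma$, and $\gamma=0$. Define $\IW'$ in the same way from $\sigma'$. Both networks are computable in polynomial time and have response $f$, vanishing biases and weights in $\{-1,0,1\}$. Since $c(\sigma),c(\sigma')\le2k<s$, the components of $\sigma$ and $\sigma'$ are flexible. By Lemma~\ref{le:fit}(iii) and Theorem~\ref{thm:main}, the networks $\IW$ and $\IW'$ are joined in $\cM_{n+s}$ if and only if $\sigma$ and $\sigma'$ are joined in $\Gamma_s$.
\end{proof}

\end{document}
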